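# Commutative Counterfactual Cocycles: Existence and Identifiability without a Causal Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual cocycle is a coherent family of transports between the outcome distributions under different treatments. Dance and Bloem-Reddy measure its complexity by the group it generates, and obtain identifiability by confining that group to a known class. We ask what follows if the group is only known to be *commutative*. This covers every model whose effects are additive after an unknown injective transformation, in any dimension. We answer the question when treatment tilts an arbitrary baseline distribution exponentially along a statistic $S$, assuming only that the transports are measurable. With two arms, commutativity is vacuous. With three, it forces the harm rate for $S$ to be zero. With a continuous dose, it forces the mean response $m$ to be operator monotone, and this condition also suffices for existence when the outcome is atomless given $S$. The joint law of all counterfactual values of $S$ is then identified, and their covariance at doses $x,x'$ is the secant slope $(m(x)-m(x'))/(x-x')$. We also treat vector doses, find the smallest latent dimension of an additive model, and prove stability under small mis-specification.

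## 1 Introduction

A randomized trial reveals the distribution of the outcome $Y(x)$ under each treatment $x$. It does not reveal how many units a treatment harms, or how much its effect varies between units. Those quantities depend on the joint law of the counterfactuals, which must be supplied by a model.

Dance and Bloem-Reddy (2025) describe such models by transports $Y(x)=T_{x,x'}(Y(x'))$ that compose consistently, and call the family a *counterfactual cocycle*. They show that the group generated by the transports is the smallest one in which the model can be parameterized. Their examples range from the group of shifts to the group of triangular monotone increasing (TMI) maps. The latter can fit arbitrary positive densities, but it requires a causal ordering of the outcomes.

A different and common assumption is that effects are shifts on some unknown scale:
$$
h(Y(x))=h(Y(0))+\mu(x),\qquad h:\mathbb Y\to\mathbb R^d\ \text{injective}. \tag{1}
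$$
This is the premise of transformation models, and of latent-shift models of cellular perturbations (von Kügelgen et al., 2025). Since $h$, $\mu$, $d$ and the noise law are free, (1) does not place the cocycle in a known group. It does imply one property that is independent of coordinates: the transports commute.

This raises a question. *Which distributions admit a commutative cocycle, and what does commutativity alone identify?*

### 1.1 Our Contributions

We answer this question for exponential tilts, $dP_x/dP_0\propto e^{x\cdot S}$, with $P_0$ and $S$ arbitrary. Section 2 gives the setting and reviews earlier work.

In Section 3, we show that one treatment level lying between the others is enough to fix the functional form of every unit's dose response (Theorem 2). For a scalar dose, three arms identify the harm rate for $S$. If $S$ has light tails, they identify every individual effect on $S$ (Corollary 3).

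In Section 4, we turn to continuous doses. We characterize existence by membership of Thorin's class, and identify the joint law of the counterfactual values of $S$ (Theorem 5). For a scalar dose, both results can be read off the mean response (Corollary 6).

In Section 5, we find the smallest $d$ for which (1) can hold (Theorem 7). We then show that the conclusions persist for commutative models that fit the data only approximately (Theorem 8). Proofs are in Appendix A.

## 2 Background and Limitations of Existing Results

**Counterfactual Cocycles.** Let $\mathbb Y$ be a standard Borel space, and let $P_x$ be the law of $Y(x)$ for $x\in\mathbb X$. An *adapted cocycle* is a family of Borel maps $T_{x,x'}:\mathbb Y\to\mathbb Y$ such that
$$
T_{x,x}=\mathrm{id},\qquad T_{x'',x'}\circ T_{x',x}=T_{x'',x}\quad P_x\text{-a.s.},\qquad (T_{x',x})_\#P_x=P_{x'}.
$$
Fix a reference level $0\in\mathbb X$ and put $f_x=T_{x,0}$. The counterfactuals are $Y(x)=f_x(Y(0))$, with $Y(0)\sim P_0$. When the $P_x$ have the same null sets, the $f_x$ generate a group of transformations modulo those sets. This group contains every $T_{x,x'}$, so it does not depend on the reference level.

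**Definition 1 (Commutative Cocycle).** The cocycle is *commutative* if $f_x\circ f_{x'}=f_{x'}\circ f_x$ a.s. for all $x,x'\in\mathbb X$.

The definition does not require $f_x\circ f_{x'}$ to correspond to any treatment level.

**Exponential Tilts.** We use the following semiparametric dose–response model (see, e.g., Rathouz and Gao, 2009).

**Assumption 1.** The set $\mathbb X$ lies in $\mathbb R^q$, and there is a Borel map $S:\mathbb Y\to\mathbb R^q$ such that
$$
\frac{dP_x}{dP_0}=e^{x\cdot S-K(x)}\quad(x\in\mathbb X),\qquad\text{where}\quad K(\theta)=\log\mathbb E_{P_0}e^{\theta\cdot S}\quad(\theta\in\mathbb R^q).
$$
The law of $S$ is not carried by an affine hyperplane.

**Assumption 2.** The reference level $0\in\mathbb X$ is interior to the convex hull of $\mathbb X$.

Both assumptions concern only the marginals and the design. For $q=1$, any three levels satisfy Assumption 2 once the middle one is taken as the origin. We write
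$$
S_x=S(Y(x)),\qquad m(x)=\mathbb E S_x,\qquad D=\{\theta:K(\theta)<\infty\}.
$$
Thus $m=\nabla K$ on the interior of $D$. The polar of $A\subseteq\mathbb R^q$ is $A^\circ=\{v:\theta\cdot v\le1\text{ for all }\theta\in A\}$. It is compact when $0$ is interior to the convex hull of $A$.

### 2.1 Identification through Function Classes

Counterfactuals are usually identified by requiring the mechanisms to be triangular and monotone, or to be optimal transports from a fixed reference law (Nasr-Esfahany et al., 2023; Dance and Bloem-Reddy, 2025). De Lara and Ganassali (2025) compare these choices. Braun et al. (2026) show how covariate heterogeneity can test them, and observe that the marginals alone cannot. For latent shifts, von Kügelgen et al. (2025) prove identifiability assuming Gaussian noise, a smooth invertible decoder and a known latent dimension. Our results use none of these conditions.

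### 2.2 Exponential Families Generated by Groups

Dynkin (1951), Lindley (1958) and Ferguson (1962) showed that a one-parameter exponential family that is also a location family is of normal or gamma type. Borges and Pfanzagl (1965) extended this to arbitrary transformation groups on abstract spaces. In those results the group maps the family to itself. The group generated by a cocycle need not.

**Example 1.** Let $Y(0)$ be a pair of independent standard exponentials, and let $S(y)=y_1+2y_2$. For $x<1/2$, the maps
$$
f_x(y)=\Bigl(\frac{y_1}{1-x},\frac{y_2}{1-2x}\Bigr)
$$
define a commutative adapted cocycle. Yet $S$ is neither normal nor gamma, and $f_x\circ f_{x'}$ sends $P_0$ outside the family whenever $xx'\ne0$. This cocycle does not preserve the ranks of $S$.

Our existence proof uses an infinite-dimensional version of this example: the quasi-invariance of the gamma process under multiplication by functions (Tsilevich et al., 2000). Those authors also note that the gamma process is the only law with the corresponding densities under that action. Our main task is to derive such an action from commutativity alone.

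## 3 Commutative Cocycles in Trials with Few Arms

### 3.1 Structure of Individual Dose Responses

Our first result holds for any design with a centre point, finite or infinite.

**Theorem 2 (Structure of Commutative Cocycles).** *Under Assumptions 1 and 2, let $T$ be a commutative adapted cocycle. There are a positive semidefinite matrix $\Sigma$ and a nonnegative measure $\Gamma$ on $D^\circ\setminus\{0\}$, both measurable functions of $Y(0)$, such that $\int|v|^2\,\Gamma(dv)<\infty$ and, for each $x\in\mathbb X$,*
$$
S_x=S_0+\Sigma x+\int\frac{v\,(x\cdot v)}{1-x\cdot v}\,\Gamma(dv)\qquad\text{a.s.} \tag{2}
$$
*In particular, $(x-x')\cdot(S_x-S_{x'})\ge0$ a.s. for all $x,x'\in\mathbb X$.*

The proof computes the density of $(f_x\circ f_{x'})_\#P_0$ in both orders. This shows that $f_x^{-1}$ acts on the functions generated by $S$ as multiplication by $1-x\cdot v$ acts on polynomials in $v$. Each unit therefore defines a linear functional on polynomials. Because densities integrate to one, this functional obeys a one-sided bound, which forces it to come from a positive measure. The last step is in the spirit of Hausdorff's moment theorem and of Choquet and Deny (1960).

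### 3.2 What Three Arms Identify

**Corollary 3 (Harm Rate and Individual Effects).** *In Theorem 2, let $q=1$.*

1. *For $x>x'$, the harm rate $\mathbb P(S_x\le S_{x'})$ is zero.*
2. *If $K$ is finite on $\mathbb R$, there is a constant $\sigma^2>0$ such that $S_x=S_0+\sigma^2x$ a.s. for each $x\in\mathbb X$.*

If $S$ is a nondecreasing function of a scalar outcome, part 1 applies to that outcome too. Part 2 shows that three arms can refute commutativity.

**Example 2.** Let $P_x(dy)\propto\exp(x\tanh y_1-|y|^2/2)\,dy$ on $\mathbb R^p$, for $x\in\{-1,0,1\}$. These densities are smooth and positive, and they have a smooth TMI cocycle. The laws of $S=\tanh y_1$ all have support $[-1,1]$, so they are not translates by nonzero amounts. Hence no commutative cocycle exists. In particular, (1) fails for every Borel injection $h$ and every $d$.

**Importance of the Centre Point.** With two arms, the group is cyclic and so always commutative. For $P_x=\mathsf N(x,1)$ and $x\in\{0,1\}$, the reflection $f_1(y)=1-y$ has harm rate $\mathbb P(\mathsf N(0,1)\ge1/2)\approx0.31$. Coordinatewise reflections give the same failure for the design $\{0,1\}^q$, which has no centre point. Once the arm $x=-1$ is added to the scalar trial, Corollary 3 leaves only the shift $f_x(y)=y+x$.

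## 4 Commutative Cocycles under Continuous Treatments

### 4.1 Existence and Identifiability

Let $\Theta\subseteq\mathbb R^q$ be open and convex, with $0\in\Theta$.

**Definition 4 (Thorin Form).** The function $K$ has *Thorin form* on $\Theta$ if
$$
K(x)=b\cdot x+\tfrac12x^\top\Sigma_0x+\int\bigl(-\log(1-x\cdot v)-x\cdot v\bigr)\,\tau(dv),\qquad x\in\Theta, \tag{3}
$$
for some $b\in\mathbb R^q$, some $\Sigma_0\succeq0$, and some measure $\tau$ on $\Theta^\circ\setminus\{0\}$ with $\int|v|^2\,d\tau<\infty$.

Such laws belong to Thorin's class, the closure of the sums of independent gamma variables multiplied by fixed vectors (Bondesson, 1992; Barndorff-Nielsen et al., 2006). A *gamma random measure with shape $\tau$* assigns independent masses to disjoint sets, with $\Gamma(A)\sim\mathsf{Ga}(\tau(A),1)$ when $\tau(A)<\infty$.

**Theorem 5 (Existence and Identifiability).** *Let Assumption 1 hold, with $\mathbb X$ a dense subset of $\Theta$ containing $0$.*

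1. *If a commutative adapted cocycle exists, then $K$ has Thorin form on $\Theta$.*
2. *Every commutative adapted cocycle gives $(S_x)_{x\in\mathbb X}$ the same finite-dimensional distributions, namely those of*
$$
m(x)+Z+\int\frac{v}{1-x\cdot v}\,(\Gamma-\tau)(dv). \tag{4}
$$
*Here $Z\sim\mathsf N(0,\Sigma_0)$, and $\Gamma$ is an independent gamma random measure with shape $\tau$.*
3. *Conversely, suppose that $K$ has Thorin form on $\Theta$, and that the conditional law of $Y(0)$ given $S_0$ is a.s. atomless. Then there is an adapted cocycle of commuting Borel bijections of $\mathbb Y$.*

The integral in (4) is the $L^2$ limit of the integrals over $\{|v|>\varepsilon\}$. The atomless condition holds if $P_0$ has a density on $\mathbb R^p$ and $S$ is linear with $q<p$. It also holds after appending an independent uniform coordinate to any outcome.

If $S$ is injective, part 2 identifies the cocycle itself. In general, the rest of $Y$ cannot be identified. For instance, an independent coordinate that is uniform on a circle may be rotated by any dose-dependent angle.

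### 4.2 Scalar Doses and the Mean Response

For $q=1$, condition (3) says that
$$
m(x)=m(0)+\int\frac{x}{1-xv}\,\nu(dv),\qquad \nu=\Sigma_0\,\delta_0+v^2\tau, \tag{5}
$$
where $\nu$ is a finite measure on $\Theta^\circ$. Loewner's theorem (Löwner, 1934; Simon, 2019) states that a $C^1$ function on an open interval $\Theta\ni0$ has such a representation if and only if it is *operator monotone*. This means that $A\preceq B$ implies $m(A)\preceq m(B)$ for Hermitian matrices of any size with spectra in $\Theta$. Equivalently, the kernel $(m(x)-m(x'))/(x-x')$ is positive semidefinite. The link between these functions and Thorin's class is classical (Bondesson, 1992).

**Corollary 6 (Cross-World Covariance).** *Let Assumption 1 hold with $\mathbb X$ an open interval. If a commutative adapted cocycle exists, then $m$ is operator monotone, and every such cocycle satisfies*
$$
\operatorname{Cov}(S_x,S_{x'})=\frac{m(x)-m(x')}{x-x'},\qquad x\ne x'. \tag{6}
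$$
*Under the atomless condition of Theorem 5, operator monotonicity is also sufficient for existence.*

Thus Loewner's kernel is the covariance between counterfactual worlds. In particular, the mean response determines the variance of the individual effect:
$$
\operatorname{Var}(S_x-S_{x'})=m'(x)+m'(x')-2\,\frac{m(x)-m(x')}{x-x'}.
$$
There is also a simple diagnostic. By (5), the second, third and fourth cumulants of $S_0$ are $\int d\nu$, $2\int v\,d\nu$ and $6\int v^2d\nu$. By Cauchy–Schwarz, the excess kurtosis must be at least $3/2$ times the squared skewness.

**Example 3.** For an inverse Gaussian statistic with unit mean and shape, $m(x)=(1-2x)^{-1/2}$, which is operator monotone. Formula (6) gives
$$
\operatorname{Corr}(S_x,S_{x'})=\frac{2\sqrt{m(x)m(x')}}{m(x)+m(x')}.
$$
For a Poisson statistic, $m$ is an exponential function, and no commutative cocycle exists.

### 4.3 Gaussian Covariance Models

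With several dose components, it is not enough to check each direction separately.

**Example 4.** Let $P_x=\mathsf N(0,(I-A(x))^{-1})$ on $\mathbb R^p$ for $x$ near $0$. Here $A(x)=\sum_ix_iA_i$, with $A_1,\dots,A_q$ symmetric and linearly independent. Along any line through $0$, the maps $f_x=(I-A(x))^{-1/2}$ commute. However, the whole family has a commutative cocycle, linear or not, only if the $A_i$ commute.

To see this, compare Taylor coefficients in (3):
$$
\int(x\cdot v)^n\,d\tau=\tfrac12\operatorname{tr}A(x)^n,\qquad n\ge3.
$$
So, away from $0$, the image of $2\tau$ under $v\mapsto x\cdot v$ counts the eigenvalues of $A(x)$. Taking coordinate directions shows that $\tau$ has finite support. Taking a generic direction shows that $2\tau$ has integer masses. Hence the eigenvalues of $A(x)$ are $x\cdot v_1,\dots,x\cdot v_p$ for fixed vectors $v_j$. Symmetric matrices whose linear combinations have eigenvalues of this form commute (Motzkin and Taussky, 1952).

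## 5 Complexity and Robustness of Latent Additive Models

### 5.1 Minimum Latent Dimension

The measure $\nu$ in (5) also determines how many latent coordinates are needed.

**Theorem 7 (Minimum Latent Dimension).** *Let Assumption 1 hold with $\mathbb X$ an open interval. Suppose (1) holds a.s. for each $x$, with $h$ a Borel injection and $\mu$ continuous. Then the support of $\nu$ has at most $d$ points. Equivalently, $S_0$ is distributed as a constant plus at most $d$ independent terms, each normal or a real multiple of a gamma variable.*

*Conversely, every such law arises from a model (1) in dimension $d$.*

The case $d=1$ recovers the normal–gamma dichotomy of Section 2.2. In general, $m$ must be a rational function of degree at most $d$. The inverse Gaussian response of Example 3 is therefore compatible with commutativity, but not with (1) for any finite $d$ and continuous $\mu$.

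### 5.2 Robustness to Mis-specification

A fitted model will not be an exact exponential tilt. The next result shows that convergence of its marginals is enough. No control on its smoothness or latent dimension is needed.

**Theorem 8 (Robustness).** *Let $(P_x)$ satisfy Assumptions 1 and 2. For each $n$, let $(P^n_x)_{x\in\mathbb X}$ be any mutually absolutely continuous laws on $\mathbb Y$, with a commutative adapted cocycle and counterfactuals $Y^n(x)$. Suppose that $P_x^n\to P_x$ in total variation for each $x$, and put $S^n_x=S(Y^n(x))$.*

1. *If $q=1$ and $x>x'$, then $\mathbb P(S^n_x\le S^n_{x'})\to0$.*
2. *If $q=1$ and $K$ is finite on $\mathbb R$, then $S_x^n-S_0^n\to\sigma^2x$ in probability, for a constant $\sigma^2>0$.*
3. *If $\mathbb X$ is open and convex, then $K$ has Thorin form, and the finite-dimensional distributions of $(S^n_x)$ converge to those of (4).*

By part 2, the three arms of Example 2 lie at a positive total variation distance from all such commutative models.

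## 6 Conclusion

For exponential tilts with a centre point, commutativity both restricts the observable distributions and identifies cross-world quantities. Three arms determine the harm rate for $S$. A continuum of arms determines the joint law of all its counterfactual values.

Two questions remain open. The first is to characterize existence for finite designs when $K$ is not finite everywhere. Thorin form is not necessary for discrete designs: a density proportional to $e^{-y^2/2}w(y)$, with $w$ of period one, has a shift cocycle on $\mathbb X=\mathbb Z$. The second is whether weaker algebraic conditions, such as nilpotence or solvability of the group, have similar consequences.

## Appendix A. Proofs

### A.1 Proofs for Section 3

Random variables are defined on $(\mathbb Y,P_0)$. Let $\mathcal R$ be the space of real polynomials in $v\in\mathbb R^q$ that vanish at $0$.

By Assumption 2, there is a finite set $F\subseteq\mathbb X$ with $0$ interior to its convex hull. Choose weights $\lambda_x>0$ on $F$ with $\sum\lambda_x=1$ and $\sum\lambda_xx=0$. The matrix $V=\sum\lambda_xxx^\top$ is positive definite. Let $\mathcal U_N$ be the set of products of $N$ factors $1-x\cdot v$ with $x\in F$.

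**Lemma 9.** *For a commutative adapted cocycle, there is a linear map $\Lambda$ from $\mathcal R$ to random variables such that $\Lambda(a\cdot v)=a\cdot S$ and*
$$
\Lambda(r)\circ f_x^{-1}=\Lambda\bigl((1-x\cdot v)r\bigr)\quad\text{a.s.},\qquad r\in\mathcal R,\ x\in\mathbb X. \tag{7}
$$
*Moreover, let $\theta\in D$, $x_1,\dots,x_n\in\mathbb X$ and $u=\prod_j(1-x_j\cdot v)$. Then*
$$
\log\frac{d(f_{x_1}\circ\cdots\circ f_{x_n})_\#P_\theta}{dP_0}=\Lambda\bigl(1-(1-\theta\cdot v)u\bigr)-K(\theta)-\sum_jK(x_j), \tag{8}
$$
*where $P_\theta=e^{\theta\cdot S-K(\theta)}P_0$.*

**Proof.** Write $U_xG=G\circ f_x^{-1}$. These are commuting linear operators on random variables modulo null sets, and they fix constants. If $Q=e^LP_0$, then
$$
(f_x)_\#Q=\exp\bigl(x\cdot S-K(x)+U_xL\bigr)P_0. \tag{9}
$$
Commutativity gives $(f_x)_\#P_{x'}=(f_{x'})_\#P_x$. By (9),
$$
(1-U_x)(x'\cdot S)=(1-U_{x'})(x\cdot S). \tag{10}
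$$

The set $\mathbb X$ spans $\mathbb R^q$. After a linear change of $x$, and the dual change of $S$ and $v$, we may assume that it contains the standard basis $e_1,\dots,e_q$. Put $N_i=1-U_{e_i}$ and $S^{(i)}=e_i\cdot S$. Then (10) gives
$$
N_iS^{(j)}=N_jS^{(i)},\qquad (1-U_x)S^{(i)}=N_i(x\cdot S)=\sum_jx_jN_jS^{(i)}.
$$
Define
$$
\Lambda(v_{i_1}\cdots v_{i_k})=N_{i_1}\cdots N_{i_{k-1}}S^{(i_k)}
$$
and extend linearly. The right side is symmetric in its indices, by the first identity and the commutativity of the $N_i$. So $\Lambda$ is well defined. The second identity gives (7), because $U_x$ commutes with each $N_i$.

Formula (8) is immediate for $n=0$. It follows for all $n$ by induction, using (7), (9) and the identity $x\cdot v+(1-x\cdot v)(1-w)=1-(1-x\cdot v)w$. ∎

Fix Borel versions of $\Lambda$ on the monomials, and set $\Lambda(1)=0$. Each $y\in\mathbb Y$ then gives a linear functional on all polynomials.

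We say that a linear functional $\psi$ has *triple* $(s,\Sigma,\Gamma)$ if
$$
\psi(r)=s\cdot\nabla r(0)+\tfrac12\operatorname{tr}\bigl(\Sigma\nabla^2r(0)\bigr)+\int\bigl(r(v)-\nabla r(0)\cdot v\bigr)\,\Gamma(dv),\qquad r\in\mathcal R. \tag{11}
$$
Here $s\in\mathbb R^q$, $\Sigma$ is symmetric, and $|v|^2\Gamma$ is a finite signed measure on a bounded subset of $\mathbb R^q\setminus\{0\}$. The triple is *positive* if $\Sigma\succeq0$ and $\Gamma\ge0$.

For every polynomial $p$, we have $\psi(|v|^4p)=\int|v|^4p\,d\Gamma$. By polynomial approximation, $\psi$ determines $\Gamma$, and hence the whole triple, in a measurable way. Substitution in (11) shows that $r\mapsto\psi((1-x\cdot v)r)$ has triple
$$
\Bigl(s-\Sigma x-\int v\,(x\cdot v)\,d\Gamma,\ \ \Sigma,\ \ (1-x\cdot v)\Gamma\Bigr). \tag{12}
$$

**Lemma 10.** *Let $\psi$ be a linear functional on polynomials. Suppose that, for some $c\ge0$,*
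$$
\psi(u)\ge-c(N+1)\qquad\text{for all }N\ge0\text{ and }u\in\mathcal U_N.
$$
*Then $\psi$ has a positive triple, with $\Gamma$ carried by $F^\circ$.*

**Proof.** *Step 1: a uniform lower bound.* Let $X_1,X_2,\dots$ be independent with law $\lambda$. Fix $a\in\mathbb R^q$ and put $\beta=V^{-1}a$. We have $\mathbb E(1-X_1\cdot v)=1$ and $\mathbb E[(\beta\cdot X_1)(1-X_1\cdot v)]=-a\cdot v$. Therefore
$$
\mathbb E\Bigl[\Bigl(\sum_{j=1}^N\beta\cdot X_j\Bigr)^2\prod_{j=1}^N(1-X_j\cdot v)\Bigr]=N(N-1)(a\cdot v)^2+N\ell(v),
$$
where $\ell$ is affine and does not depend on $N$. Multiply by $u\in\mathcal U_k$ and apply $\psi$. Since the expectation is a finite sum,
$$
N(N-1)\,\psi\bigl((a\cdot v)^2u\bigr)+N\psi(\ell u)\ge-c(N+k+1)\,N\,\beta^\top V\beta.
$$
Dividing by $N^2$ and letting $N\to\infty$ gives $\psi((a\cdot v)^2u)\ge-c_a$, where $c_a=c\,\beta^\top V\beta$ does not depend on $u$.

*Step 2: the measure.* As $u(0)=1$, the functional $p\mapsto\psi((a\cdot v)^2p)+c_a\,p(0)$ is nonnegative on every $\mathcal U_k$. We apply the theorem of Handelman (1988): if affine functions $\ell_i$ define a compact polytope $\{\ell_i\ge0\ \forall i\}$ with nonempty interior, then every polynomial that is strictly positive on it is a nonnegative combination of products of the $\ell_i$.

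The functional is therefore nonnegative on all polynomials that are strictly positive on $F^\circ$. By the Weierstrass and Riesz theorems, it is integration against a finite positive measure on $F^\circ$. Hence
$$
\psi\bigl((a\cdot v)^2p\bigr)=\int p\,d\omega_a,
$$
where $\omega_a$ is a finite signed measure that is nonnegative away from $0$.

Put $\omega=\sum_i\omega_{e_i}$, and let $\Gamma=|v|^{-2}\omega$ on $F^\circ\setminus\{0\}$. Evaluating $\psi(|v|^2(a\cdot v)^2p)$ in two ways gives $|v|^2\omega_a=(a\cdot v)^2\omega$. So $\omega_a=(a\cdot v)^2\Gamma$ away from $0$. The remaining mass,
$$
\omega_a(\{0\})=\psi\bigl((a\cdot v)^2\bigr)-\int(a\cdot v)^2\,d\Gamma,
$$
is a quadratic form in $a$, which we write as $a^\top\Sigma a$. With $s_i=\psi(v_i)$, formula (11) holds for linear $r$ and for $r=(a\cdot v)^2p$. These polynomials span $\mathcal R$.

*Step 3: the sign of $\Sigma$.* Fix $z\in\mathbb R^q$. For large $N$, define
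$$
n_x=\bigl\lfloor\lambda_x\bigl(N+\sqrt N\,x\cdot V^{-1}z\bigr)\bigr\rfloor\ge0,\qquad u_N=\prod_{x\in F}(1-x\cdot v)^{n_x}.
$$
Then $\sum n_x\le N$, and
$$
t_N:=\sum n_xx=\sqrt Nz+O(1),\qquad V_N:=\sum n_xxx^\top=NV+O(\sqrt N).
$$
Also $\nabla u_N(0)=-t_N$ and $\nabla^2u_N(0)=t_Nt_N^\top-V_N$.

For $x\in F$ and $v\in F^\circ$, the numbers $x\cdot v$ lie in a fixed interval $[-B,1]$. On that interval, $0\le1-t\le e^{-t-\delta t^2}$ for some $\delta>0$. Put $w=-t_N\cdot v$, so that $|w|=O(\sqrt N|v|)$. For large $N$ and $v\in F^\circ$,
$$
u_N(v)\le\exp(w-\delta\,v^\top V_Nv)\le\exp(w-\delta'w^2),
$$
with $\delta'>0$ independent of $N$. On $\mathbb R$, the function $e^{w-\delta'w^2}-1-w$ is at most a constant times $\min(w^2,|w|)$. By dominated convergence,
$$
\int(u_N-1+t_N\cdot v)\,d\Gamma\le C\int\min\bigl(N|v|^2,\sqrt N|v|\bigr)\,d\Gamma=o(N).
$$
Applying (11) to $u_N-1$ now gives
$$
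-c(N+1)\le\psi(u_N)\le\tfrac N2\bigl(z^\top\Sigma z-\operatorname{tr}(\Sigma V)\bigr)+o(N).
$$
So $z^\top\Sigma z\ge\operatorname{tr}(\Sigma V)-2c$ for every $z$. A quadratic form that is bounded below is positive semidefinite. ∎

**Proof [Theorem 2].** For $\theta\in D$, put $\psi_\theta(p)=\Lambda((1-\theta\cdot v)p)$. The density in (8) integrates to one, so
$$
\mathbb E\,e^{-\psi_\theta(u)}\le\exp\bigl(K(\theta)+N\max_FK\bigr),\qquad u\in\mathcal U_N.
$$
Fix $c_0>\max_FK+\log|F|$. By Markov's inequality and a union bound, the probability that $\psi_\theta(u)<-c_0N$ for some $u\in\mathcal U_N$ is summable in $N$. By Borel–Cantelli, $\psi_\theta$ a.s. satisfies the hypothesis of Lemma 10, with a random finite $c$.

Taking $\theta=0$ shows that $\Lambda$ a.s. has a positive triple $(S,\Sigma,\Gamma)$. For general $\theta$, (12) and uniqueness of the triple give $(1-\theta\cdot v)\Gamma\ge0$ a.s. Letting $\theta$ range over a countable dense subset of $D$ shows that $\Gamma$ is a.s. carried by $D^\circ$.

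Now fix $x\in\mathbb X$. Since preimages of null sets under $f_x$ are null, $\Lambda\circ f_x$ a.s. has the positive triple $(S_x,\Sigma\circ f_x,\Gamma\circ f_x)$. By (7) and (12),
$$
S=S_x-(\Sigma\circ f_x)x-\int v\,(x\cdot v)\,d(\Gamma\circ f_x),\qquad \Sigma=\Sigma\circ f_x,\qquad\Gamma=(1-x\cdot v)\,(\Gamma\circ f_x). \tag{13}
$$
The last identity shows that $\Gamma\{x\cdot v=1\}=0$ a.s., and so the same holds for $\Gamma\circ f_x$. Hence $\Gamma\circ f_x=\Gamma/(1-x\cdot v)$. The first identity becomes (2), with an absolutely convergent integral.

Finally, for $a=x-x'$, subtracting two instances of (2) gives
$$
a\cdot(S_x-S_{x'})=a^\top\Sigma a+\int\frac{(a\cdot v)^2}{(1-x\cdot v)(1-x'\cdot v)}\,d\Gamma\ge0. \tag{14}
$$
∎

**Proof [Corollary 3].** Fix $x_-<0<x_+$ in $\mathbb X$. Strict convexity of $K$ gives
$$
\sigma^2:=\frac{2}{x_+-x_-}\Bigl(\frac{K(x_+)}{x_+}-\frac{K(x_-)}{x_-}\Bigr)>0.
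$$

*Part 1.* By (14), $S_x>S_{x'}$ a.s. outside $A=\{\Sigma=0,\ \Gamma=0\}$. By (13), for each Borel set $B$ and $z\in\mathbb X$, the event $A\cap\{S\in B\}$ is a.s. invariant under $f_z$. It thus has the same probability under $P_z$ and $P_0$. Taking $B=\{s:zs>K(z)\}$ and $B=\{s:zs<K(z)\}$ shows that $zS=K(z)$ a.s. on $A$. If $P_0(A)>0$, the choices $z=x_\pm$ give $\sigma^2=0$, a contradiction.

*Part 2.* Here $D^\circ=\{0\}$, so $\Gamma=0$. It remains to show that $\Sigma=\sigma^2$ a.s. For $j\ge1$, put $k=\lfloor jx_+/|x_-|\rfloor$ and $s_j=jx_++kx_-\in[0,|x_-|)$. By (8) and (11), the log density of $(f_{x_+}^j\circ f_{x_-}^k)_\#P_0$ is
$$
\begin{aligned}
L_j&=s_jS-\tfrac12\Sigma\,(s_j^2-jx_+^2-kx_-^2)-jK(x_+)-kK(x_-)\\
&=s_jS+\tfrac j2\,x_+(x_+-x_-)(\Sigma-\sigma^2)+O(1+\Sigma).
\end{aligned}
$$
Let $A=\{\Sigma\in I\}$, where $I$ is a compact interval not containing $\sigma^2$. This event is invariant by (13), so $\mathbb E[\mathbf 1_Ae^{L_j}]=P_0(A)$ for all $j$. If $P_0(A)>0$, then $\mathbb E[\mathbf 1_Ae^{s_jS}]$ stays bounded away from $0$ and $\infty$. The display then forces $\mathbb E[\mathbf 1_Ae^{L_j}]$ to tend to $0$ or $\infty$, a contradiction. ∎

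### A.2 Proofs for Section 4

In the setting of Theorem 5, $\Theta$ lies in the convex hull of $\mathbb X$. So Assumption 2 holds and $\Theta\subseteq D$. For $x\in\Theta$, the function $1-x\cdot v$ is bounded away from zero on $\Theta^\circ$, locally uniformly in $x$.

**Lemma 11.** *Let $\Lambda$ be a random linear functional on $\mathcal R$ such that*
$$
\mathbb E\exp\Lambda\Bigl(1-\prod_{j=1}^n(1-x_j\cdot v)\Bigr)=\exp\sum_{j=1}^nK(x_j) \tag{15}
$$
*for all $n$ and all $x_1,\dots,x_n\in\mathbb X$. Then $M(r)=\mathbb Ee^{\Lambda(r)}$ is finite near $0$ in each finite-dimensional subspace of $\mathcal R$, and the law of $\Lambda$ is determined by $K$.*

**Proof.** Let $\mathcal R_n$ consist of the elements of $\mathcal R$ of degree at most $n$. The functions $1-x\cdot v$, for $x\in F$, span the affine functions. So the polynomials $1-u$, for $u\in\mathcal U_n$, span $\mathcal R_n$. Their average under the strictly positive weights $\lambda^{\otimes n}$ is $0$. Hence $0$ is interior to their convex hull, on which $M$ is finite by (15) and convexity. It follows that $M$ extends holomorphically to a complex neighbourhood of $0$ in each $\mathcal R_n$.

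Let $M'$ come from another functional satisfying (15), and put $H=M-M'$. For fixed $n$, the function
$$
(x_1,\dots,x_n)\mapsto H\Bigl(1-\prod_j(1-x_j\cdot v)\Bigr)
$$
is holomorphic near $0$ and vanishes on a dense subset of a real neighbourhood. It therefore vanishes for all small complex $x_j$.

Suppose that $H$ has a nonzero Taylor term on some $\mathcal R_n$. Let $k$ be the least degree of such a term over all $n$, and let $H_k$ be the term of that degree. Powers of linear forms span $\mathcal R$, so any $r\in\mathcal R$ is a finite sum $\sum_ic_i(a_i\cdot v)^{n_i}$. Put
$$
u_\varepsilon=\prod_i\bigl(1-\varepsilon c_i(a_i\cdot v)^{n_i}\bigr).
$$
Over $\mathbb C$, this splits into a fixed number of factors $1-x_j\cdot v$, with $x_j\to0$ as $\varepsilon\to0$. Also $1-u_\varepsilon=\varepsilon r+O(\varepsilon^2)$. Hence, for small $\varepsilon$,
$$
0=H(1-u_\varepsilon)=\varepsilon^kH_k(r)+O(\varepsilon^{k+1}).
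$$
So $H_k(r)=0$ for every $r$, a contradiction. Thus $M=M'$ near $0$ on each $\mathcal R_n$, and the two laws agree. ∎

**Proof [Theorem 5].** *Part 1.* By (8) with $\theta=0$, the functional of Lemma 9 satisfies (15). By Lemma 11, the variable $\Lambda(|v|^2)=\operatorname{tr}\Sigma+\int|v|^2d\Gamma$ is integrable. Put $b=\mathbb ES_0$, $\Sigma_0=\mathbb E\Sigma$ and $\tau=\mathbb E\Gamma$. Taking expectations in (2) gives
$$
\nabla K(x)=b+\Sigma_0x+\int\frac{v\,(x\cdot v)}{1-x\cdot v}\,d\tau
$$
for $x\in\mathbb X$, and by continuity for $x\in\Theta$. Integrating from $0$ gives (3).

*Part 2.* Given (3), take $Z$ and a gamma random measure $\Gamma^*$ as in the statement. Put
$$
S^*=b+Z+\int v\,d(\Gamma^*-\tau).
$$
Let $\Lambda^*$ have triple $(S^*,\Sigma_0,\Gamma^*)$. Let $\kappa$ have triple $(b,\Sigma_0,\tau)$, and extend it by (11) to smooth functions near $\Theta^\circ$ that vanish at $0$. Then
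$$
\Lambda^*(r)=\kappa(r)+Z\cdot\nabla r(0)+\int r\,d(\Gamma^*-\tau). \tag{16}
$$
Suppose that $r\in\mathcal R$ satisfies $\max_{\Theta^\circ}r<1$. The Gaussian and gamma Laplace transforms give
$$
\begin{aligned}
\log\mathbb Ee^{\Lambda^*(r)}&=\kappa(r)+\tfrac12\nabla r(0)^\top\Sigma_0\nabla r(0)+\int\bigl(-\log(1-r)-r\bigr)\,d\tau\\
&=\kappa\bigl(-\log(1-r)\bigr).
\end{aligned} \tag{17}
$$
The gamma term is first computed on $\{|v|>\varepsilon\}$. The same computation for $(1+\eta)r$, with $\eta>0$ small, gives the uniform integrability needed to let $\varepsilon\to0$.

Equation (3) says that $K(x)=\kappa(-\log(1-x\cdot v))$. Since $\kappa$ is linear, (17) shows that $\Lambda^*$ satisfies (15). By Lemma 11, $\Lambda$ and $\Lambda^*$ have the same law, and so do their triples. Substituting $(S^*,\Sigma_0,\Gamma^*)$ in (2) gives (4).

*Part 3.* The construction of $\Lambda^*$ and formula (17) used only (3). Let $\mathcal E$ be the standard Borel space of pairs $(s,\gamma)$, where $s\in\mathbb R^q$ and $\gamma$ is a measure on $\Theta^\circ\setminus\{0\}$ with $\int|v|^2d\gamma<\infty$. Identify each pair with the functional on $\mathcal R$ that has triple $(s,\Sigma_0,\gamma)$. For $x\in\Theta$, define
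$$
(\rho_x\psi)(r)=\psi\bigl((1-x\cdot v)r\bigr).
$$
By (12), each $\rho_x$ is a Borel bijection of $\mathcal E$. These maps commute because multiplication of polynomials does.

Let $Q_0$ be the law of $(S^*,\Gamma^*)$, and put $Q_x=e^{x\cdot s-K(x)}Q_0$. For small $r$ in any $\mathcal R_n$, (17) gives
$$
\int e^{(\rho_x\psi)(r)}\,Q_x(d\psi)=e^{-K(x)}\,\mathbb E\exp\Lambda^*\bigl(1-(1-x\cdot v)(1-r)\bigr)=\mathbb Ee^{\Lambda^*(r)}.
$$
Hence $(\rho_x)_\#Q_x=Q_0$. Formula (17) also shows that $S^*$ has the law of $S$ under $P_0$.

It remains to move this action to $\mathbb Y$. Consider the spaces $(\mathbb Y,P_0)$ and $(\mathcal E\times[0,1],Q_0\otimes\mathrm{Leb})$. Each has atomless conditional laws given its statistic. Embed each as a Borel subset of $[0,1]$, and map a point to the value of its statistic together with its conditional distribution function at that point. In both cases the map is injective on a Borel set of full measure, and the image law is $\mathcal L(S)\otimes\mathrm{Leb}$.

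This gives a measure-preserving Borel isomorphism between sets of full measure that matches the two statistics. Shrink those sets so that both complements are uncountable. By the Borel isomorphism theorem (Kechris, 1995, Theorem 15.6), the map extends to a Borel bijection $\phi:\mathcal E\times[0,1]\to\mathbb Y$. Since $S\circ\phi=s$ a.s., it sends $Q_x\otimes\mathrm{Leb}$ to $P_x$ for every $x$. The maps
$$
f_x=\phi\circ(\rho_x^{-1}\times\mathrm{id})\circ\phi^{-1},\qquad T_{x,x'}=f_x\circ f_{x'}^{-1}
$$
have the required properties. ∎

**Proof [Corollary 6].** The statements on existence follow from Theorem 5, (5) and Loewner's theorem. The covariance of $\int r\,d(\Gamma-\tau)$ and $\int r'\,d(\Gamma-\tau)$ is $\int rr'\,d\tau$. So (4) and (5) give
$$
\operatorname{Cov}(S_x,S_{x'})=\int\frac{\nu(dv)}{(1-xv)(1-x'v)}=\frac{m(x)-m(x')}{x-x'}.
$$
∎

### A.3 Proofs for Section 5

**Proof [Theorem 7].** Model (1) defines a commutative adapted cocycle with $h\circ f_x=h+\mu(x)$ a.s. Consider the continuous map
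$$
(x_1,\dots,x_{d+1})\mapsto\sum_j\mu(x_j)
$$
on the open set of strictly increasing tuples in $\mathbb X^{d+1}$. It takes values in $\mathbb R^d$, so by invariance of domain it is not injective.

Choose distinct tuples $(x_j)$ and $(x'_j)$ with the same image. Put $u=\prod(1-x_jv)$ and $\tilde u=\prod(1-x_j'v)$, so that $u\ne\tilde u$. As $h$ is injective, the two corresponding compositions of transports agree a.s. By (8), $\Lambda(u-\tilde u)$ is a.s. constant. Since $\Lambda$ has the law of $\Lambda^*$, (16) gives
$$
0=\operatorname{Var}\Lambda(u-\tilde u)=\int\Bigl(\frac{u(v)-\tilde u(v)}{v}\Bigr)^2\nu(dv).
$$
The quotient is a nonzero polynomial of degree at most $d$, so $\nu$ has at most $d$ support points. By (3), an atom at $0$ contributes a normal term, and an atom at $v\ne0$ contributes $v$ times a gamma variable.

For the converse, take the independent terms as the coordinates of $Y$. A gamma coordinate $Y_i$ of unit scale, with coefficient $v_i$ in $S$, has the transport
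$$
\log Y_i(x)=\log Y_i(0)-\log(1-xv_i).
$$
A normal term of variance $\sigma^2$ is shifted by $\sigma^2x$. ∎

**Proof [Theorem 8].** We may replace $\mathbb X$ by a countable dense subset containing $0$, $F$ and the levels under discussion. Let $\mathbb A$ be the free abelian group with one generator $\epsilon_x$ for each $x\in\mathbb X\setminus\{0\}$, and put $\epsilon_0=0$. Write $T^n$ and $f_x^n$ for the $n$th cocycle. For $\alpha\in\mathbb A$, choose a Borel version $g^n_\alpha$ of $\prod_x(f^n_x)^{\alpha_x}$, with $g^n_0=\mathrm{id}$. Define
$$
W^n=(S\circ g^n_\alpha)_{\alpha\in\mathbb A},\qquad(\pi_xw)_\alpha=w_{\alpha+\epsilon_x}.
$$
The shifts $\pi_x$ are commuting homeomorphisms of $(\mathbb R^q)^{\mathbb A}$, and $W^n\circ f^n_x=\pi_xW^n$ holds $P_0^n$-a.s.

*Tightness.* Call a sequence of Borel sets $B_n$ *negligible* if $P_0(B_n)\to0$. For any fixed $x$, this is equivalent to $P_x(B_n)\to0$, and hence to $P^n_x(B_n)\to0$. Since
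$$
P^n_{x'}\bigl((T^n_{x,x'})^{-1}B_n\bigr)=P^n_x(B_n),
$$
preimages under $T^n_{x,x'}$ preserve negligibility. So do preimages under $g^n_\alpha$, for fixed $\alpha$. Thus $P^n_0(|S\circ g^n_\alpha|>t_n)\to0$ whenever $t_n\to\infty$. Each coordinate of $W^n$ is therefore tight, and so is $W^n$.

*The limit.* Let $Q_0$ be the weak limit of $W^n_\#P^n_0$ along a subsequence. It is also the limit of $W^n_\#P_0$. For bounded continuous $\Phi$,
$$
\int\Phi(\pi_xW^n)\,dP^n_0=\int\Phi(W^n)\,dP^n_x=\int\Phi(W^n)\,e^{x\cdot W_0^n-K(x)}\,dP_0+o(1).
$$
The last integrands are uniformly integrable, because $W_0^n=S$ for every $n$. Passing to the limit gives
$$
(\pi_x)_\#Q_0=e^{x\cdot w_0-K(x)}Q_0.
$$
So the shifts form a commutative cocycle adapted to an exponential tilt with the same $K$. Its counterfactual statistics $(w_{\epsilon_x})_x$ are the limit in law of $(S^n_x)_x$ along the subsequence.

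Now apply Corollary 3 and Theorem 5 to each subsequential limit. Part 1 follows from the portmanteau theorem, since $\{w_{\epsilon_x}\le w_{\epsilon_{x'}}\}$ is closed and $Q_0$-null. Parts 2 and 3 follow because $\sigma^2$ and the law (4) depend only on $K$. ∎
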